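\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\A}{\mathbf{A}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\newtheorem{as}{Assumption}

\title{\textbf{\large An instability threshold for Bregman-Kaczmarz\\
with relaxed minimal error momentum}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Relaxed minimal error momentum, due to Lorenz and Winkler, retains the linear
rate of the Bregman-Kaczmarz method on consistent systems. Without momentum,
this rate survives noise up to an additive error horizon. We show that the
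momentum method has no such guarantee. We treat one equation per step and full
column rank $n\geq2$. Let $\rho$ be the contraction constant of randomized
Kaczmarz, and suppose that the method uses $\omega$ times a valid strong
convexity constant of the objective. If $\omega<\rho/(2+2\rho)$, then any
inconsistency makes the iterates almost surely unbounded and the dual steps
grow exponentially in mean square, provided that no momentum step is followed
by a singular step. We verify this proviso for continuously distributed noise
and for generic data in the sparse setting. For the Euclidean objective and
Gaussian sketches of a matrix with orthonormal columns we locate the
transition: the mean square error diverges for $\omega\leq1/n$, $n\geq4$, and
has a horizon for $\omega\geq(1+\epsilon)/n$ and large $n$. Sparse Kaczmarz is
affected even for $\omega=1$. On a generic overdetermined system with a large
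shrinkage parameter $\lambda$, its error reaches order $\lambda$ with high
probability, while the root mean square error without momentum is
$O(\sqrt\lambda)$.
\end{abstract}

\section{Introduction}

We are interested in row-action methods for
\begin{align}\label{eqn:problem}
 \min\varphi(x)\qquad\text{s.t. }\A x=b,\qquad \A\in\RR^{m\times n},\ b\in\RR^m,
\end{align}
where $\varphi\colon\RR^n\to\RR$ is $\sigma$-strongly convex and errors in $b$
have made the constraints inconsistent. Step $k$ sees a single equation
$\ip{a_k}{x}=h_k$ with $\|a_k\|=1$, for example a random row of the system.
The Bregman-Kaczmarz method (BK) performs the update
\begin{align}\label{eqn:BK}
 x_{k+1}^*=x_k^*-\sigma(\ip{a_k}{x_k}-h_k)a_k,\qquad
 x_{k+1}=\nabla\varphi^*(x_{k+1}^*).
\end{align}
The choice $\varphi(x)=\lambda\|x\|_1+\frac12\|x\|^2$ gives the sparse Kaczmarz
method.

Lorenz and Winkler~\cite{LW23} replace the dual update by
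\[
 x_{k+1}^*=x_k^*-t_ka_k+\beta_kd_k^*,\qquad d_k^*=x_k^*-x_{k-1}^*.
\]
In their method with \emph{relaxed minimal error momentum} (BK-REM), the pair
$(t_k,\beta_k)$ minimizes a quadratic upper bound for the Bregman distance to
the solution $\hat x$. Besides the current equation, this needs only the number
$s_k=\ip{d_k^*}{\hat x}$, which can be computed recursively. For consistent
systems, BK-REM obeys the rate bound of BK~\cite[Theorem 4.6]{LW23}.

For BK, an inconsistency merely adds a term to this bound, the
\emph{horizon}. We ask whether the theorem on BK-REM can be strengthened in the
same way. The answer involves two numbers. One is
$\rho=\lambda_{\min}(\EE[a_ka_k^T])$. The other is $\omega\in(0,1]$, where we
suppose that $\varphi$ is in fact $(\sigma/\omega)$-strongly convex. Thus
$\omega$ is a relaxation parameter, and the results of~\cite{LW23} allow all its
values. For BK, a small $\omega$ is the cautious choice and lowers the horizon.
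For BK-REM it turns out to destroy the horizon.

\subsection{Contribution and outline}

Throughout, $n\geq2$ and $\rho>0$. Section~\ref{sec:BK} recalls the horizon of
BK. In Section~\ref{subsec:geometry} we write BK-REM as a projection method
with a moving anchor point. Its formulas are singular if $a_k$ and $d_k^*$ are
linearly dependent, and it then takes a BK step. We call a run \emph{regular}
if it has a nonsingular step and all later steps are nonsingular.
Lemma~\ref{lem:regular} shows that runs are regular for continuously
distributed noise if $\omega<1$, and for generic data in the sparse setting.
Our main results are the following.
\begin{itemize}
\item \textbf{Divergence for every matrix} (Section~\ref{subsec:divergence}).
Let $\omega<\rho/(2+2\rho)$ and let the runs be regular. For every $\varphi$
and every inconsistency, the iterates are almost surely unbounded and the dual
steps grow exponentially in mean square. For cyclic or reshuffled rows and a
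smaller $\omega$, every regular run grows exponentially.
\item \textbf{Overshoot of sparse Kaczmarz} (Section~\ref{subsec:sparse}).
Take the exact constant $\sigma=1$ and a generic system with $m>n$. For large
$\lambda$, the error exceeds $c\lambda$ within $O(\log\lambda)$ steps with high
probability. The constants depend on the matrix, and the number of steps also
on $b$.
\item \textbf{The threshold} (Section~\ref{sec:gauss}). For
$\varphi=\frac12\|\cdot\|^2$ and isotropic Gaussian sketches, where $\rho=1/n$,
the transition from exponential divergence to a horizon occurs at
$\omega=(1+o(1))\rho$ as $n\to\infty$. So the general condition on $\omega$ is
optimal up to a factor of two.
\end{itemize}
The unstable range is one in which momentum is very effective on exact data.
For the Euclidean objective, $\omega<\rho/2$ and a consistent system, the exact
mean square rate is $(1-\omega)^2$, compared with the factor $1-\omega\rho$
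guaranteed by~\cite{LW23} (Proposition~\ref{prop:consistent}).

We make no claims about block sketches or about the exact momentum method BK-EM
of~\cite{LW23}.

\subsection{Related work}

The rate $1-\rho$ of randomized Kaczmarz goes back to Strohmer and
Vershynin~\cite{SV09}. Its horizon under noise was found by
Needell~\cite{N10}, and Sch\"opfer and Lorenz~\cite{SL19} extended it to sparse
Kaczmarz. Small steps are the classical remedy for inconsistency~\cite{CEG83},
and decreasing steps let BK converge under independent noise~\cite{TTL23}.
Rounding errors in plain and accelerated randomized Kaczmarz are analyzed
in~\cite{DENX26}.

Minimal error momentum was introduced for the Euclidean objective by Zeng, Han,
Su and Xie~\cite{ZHSX24}. Concurrently with~\cite{LW23}, they obtained the
relaxed rule for general $\varphi$ together with a geometric
interpretation~\cite{ZHSX23}. These papers assume consistency. The closest work
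on noise is by Zhang, Zeng, Wang and Zhang~\cite{ZZWZ26}. They point out that
the derivation of the minimal error rule needs exact data. They then design
another rule, based on a quadratic model in $\RR^m$ and the full residual, and
prove a horizon for it. We know of no earlier result on the behavior of BK-REM
itself on inconsistent systems.

When the primal iterate stands still, BK-REM reduces to a hyperplane version of
Haugazeau's best approximation method~\cite{H68}. On infeasible problems that
method stops or tends to infinity, see Bauschke and Combettes~\cite{BC01}. This
is the mechanism behind our lower bounds. The classical argument uses that the
distance from a fixed anchor increases. In BK-REM the anchor follows the
projections and reduces this distance, and the threshold describes which of the
two effects prevails.

\section{Notation and Preliminaries}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $A_1,\dots,A_m$ for the rows of
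$\A$ and $\mathcal R(\A)$ for its range. The hyperplane of step $k$ is
$H_k=\{x:\ip{a_k}{x}=h_k\}$, and $\EE_k$ is the expectation given
$H_0,\dots,H_{k-1}$. Positive constants $c,C$ may change between occurrences.

\subsection{The stochastic reformulation}

\begin{as}\label{as:model}
The pairs $(a_k,h_k)$ are independent copies of a pair $(a,h)$ in
$\RR^n\times\RR$ with $n\geq2$, $\|a\|=1$, $\EE[h^2]<\infty$ and
$\rho:=\lambda_{\min}(\EE[aa^T])>0$.
\end{as}

This assumption is in force unless we specify another order of the rows. Note
that $\rho\leq1/n$. Let $\hat x$ be the minimizer of $\EE[(\ip ax-h)^2]$ and
$\delta^2$ the minimal value. The noise $\varepsilon=h-\ip a{\hat x}$ satisfies
$\EE[\varepsilon a]=0$, so that
\begin{align}\label{eqn:residual}
 \EE[(\ip ax-h)^2]=\EE[\ip a{x-\hat x}^2]+\delta^2\geq\rho\|x-\hat x\|^2+\delta^2 .
\end{align}
If $\delta=0$, then $\hat x$ solves~\eqref{eqn:problem}.

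\begin{ex}\label{ex:models}\mbox{}
\begin{enumerate}
\item[(i)] \textbf{Single row sketching.} The matrix has rank $n$ and unit
rows, and $(a,h)=(A_i,b_i)$ with probability $\pi_i>0$. Here $\delta>0$ if and
only if $b\notin\mathcal R(\A)$.
\item[(ii)] \textbf{Independent noise.} As in (i), but each reading of $b_i$
carries a fresh error with a density and finite variance.
\item[(iii)] \textbf{Gaussian sketching.} The matrix has orthonormal columns,
$n\geq3$, and $(a,h)=(\A^TS,S^Tb)/\|\A^TS\|$ for a standard normal vector
$S\in\RR^m$. Then $\rho=1/n$ and $\hat x=\A^Tb$.
\end{enumerate}
\end{ex}

\subsection{Convex analysis}

Since $\varphi$ is $(\sigma/\omega)$-strongly convex, $\nabla\varphi^*$ is
Lipschitz continuous with constant $\omega/\sigma$~\cite{BC17}. For iterates
with $x_k=\nabla\varphi^*(x_k^*)$, the Bregman distance to $\hat x$ is
\[
 D_k=\varphi^*(x_k^*)-\ip{x_k^*}{\hat x}+\varphi(\hat x)
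 \geq\frac{\sigma}{2\omega}\|x_k-\hat x\|^2 .
\]
It is a convex function of $x_k^*$ with gradient $x_k-\hat x$. Because
$\varphi$ is finite, $(x_k^*)$ is bounded whenever $(x_k)$ is.

\section{The method without momentum}\label{sec:BK}

For comparison we record the horizon of BK. The argument is standard,
cf.~\cite{N10,SL19}.

\begin{prop}\label{prop:BK}
Suppose that the Bregman distance from any $x$ to $\hat x$ is at most
$\Gamma\|x-\hat x\|^2$. Then the iterates~\eqref{eqn:BK} satisfy
\[
 \EE[D_k]\leq\Big(1-\frac{\sigma\rho}{2\Gamma}\Big)^kD_0
 +\frac{\Gamma\omega\delta^2}{\rho}.
\]
\end{prop}

\begin{proof}
Let $Q=\EE_k[\ip{a_k}{x_k-\hat x}^2]\geq\rho D_k/\Gamma$. The descent lemma,
$\EE[\varepsilon a]=0$ and~\eqref{eqn:residual} give
\[
 \EE_k[D_{k+1}]\leq D_k-\sigma Q+\frac{\sigma\omega}2(Q+\delta^2)
 \leq\Big(1-\frac{\sigma\rho}{2\Gamma}\Big)D_k+\frac{\sigma\omega}{2}\delta^2.
\]
The claim follows by induction.
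\end{proof}

\begin{ex}\label{ex:BK}
Start at $x_0^*=0$.
\begin{enumerate}
\item[(i)] For $\varphi=\frac12\|\cdot\|^2$ and $\sigma=\omega$ we obtain
$\EE[\|x_k-\hat x\|^2]\leq(1-\omega\rho)^k\|\hat x\|^2+\omega\delta^2/\rho$.
\item[(ii)] Let $\varphi=\lambda\|\cdot\|_1+\frac12\|\cdot\|^2$ and
$\sigma=\omega=1$, and let $|\hat x|_{\min}$ be the smallest modulus of a
nonzero entry of $\hat x\neq0$. Coordinate $j$ contributes to the $\ell_1$ part
of the Bregman distance only if $|x_j-\hat x_j|\geq|\hat x_j|>0$, and then at
most $2\lambda|\hat x_j|$. Hence $\Gamma=\frac12+2\lambda/|\hat x|_{\min}$ is
admissible, and $\sup_k\EE[\|x_k-\hat x\|^2]=O(\lambda)$ as $\lambda\to\infty$.
\end{enumerate}
\end{ex}

\section{Relaxed minimal error momentum}

Algorithm~\ref{alg:REM} is BK-REM in the form given for single rows
in~\cite[Example 4.4]{LW23}. In the singular case we take $\beta_k=0$, as
prescribed by~\cite[Algorithm 3]{LW23}.

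\begin{algorithm}[H]
\begin{algorithmic}[1]
\State \textbf{Initialization:} $x_0^*=d_0^*=0$, $x_0=\nabla\varphi^*(0)$, $s_0=0$
\For{$k=0,1,\dots$}
\State read $(a_k,h_k)$ and set $\Delta_k=\|d_k^*\|^2-\ip{a_k}{d_k^*}^2$
\If{$\Delta_k>0$} \Comment{regular step}
\State $t_k=\frac{\sigma}{\Delta_k}\big[(\ip{a_k}{x_k}-h_k)\|d_k^*\|^2
 +\ip{a_k}{d_k^*}(s_k-\ip{x_k}{d_k^*})\big]$
\State $\beta_k=\frac{\sigma}{\Delta_k}\big[(\ip{a_k}{x_k}-h_k)\ip{a_k}{d_k^*}
 +s_k-\ip{x_k}{d_k^*}\big]$
\Else \Comment{singular step}
\State $t_k=\sigma(\ip{a_k}{x_k}-h_k)$, \ $\beta_k=0$
\EndIf
\State $d_{k+1}^*=-t_ka_k+\beta_kd_k^*$, \ $s_{k+1}=-t_kh_k+\beta_ks_k$
\State $x_{k+1}^*=x_k^*+d_{k+1}^*$, \ $x_{k+1}=\nabla\varphi^*(x_{k+1}^*)$
\EndFor
\end{algorithmic}
\caption{BK-REM with one equation per step}\label{alg:REM}
\end{algorithm}

\subsection{The geometry of a step}\label{subsec:geometry}

We introduce
\[
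 v_k=d_k^*/\sigma,\qquad V_k=\|v_k\|^2,\qquad w_k=x_{k-1}+v_k,\qquad
 G_k=\{x:\ip{d_k^*}{x}=s_k\},
\]
with $w_0=x_0$. The Lipschitz bound gives $\|x_k-x_{k-1}\|\leq\omega\|v_k\|$.
For $v_k\neq0$ we also set
\[
 \theta_k=\frac{\ip{x_k-x_{k-1}}{v_k}}{V_k}\in[0,\omega],\qquad
 p_k=x_k+(1-\theta_k)v_k,\qquad r_k=\ip{a_k}{p_k}-h_k .
\]
The next lemma does not require consistency.

\begin{lem}\label{lem:step}
In every step, $w_{k+1}\in H_k\cap G_{k+1}$. If $v_k\neq0$, the orthogonal
projections of $x_{k-1}$ and $x_k$ onto $G_k$ are $w_k$ and $p_k$, and
\begin{align}\label{eqn:pk}
 \|p_k-\hat x\|^2\geq(1-2\theta_k)V_k+\frac2\sigma(D_k-D_{k-1}).
\end{align}
In a regular step, $w_{k+1}$ is the orthogonal projection of $x_k$ onto
$G_k\cap H_k$, and
\begin{align}\label{eqn:V}
 V_{k+1}=(1-\theta_k)^2V_k+\|w_{k+1}-p_k\|^2\geq(1-\theta_k)^2V_k+r_k^2 .
\end{align}
\end{lem}

\begin{proof}
Inserting $t_k$ and $\beta_k$ shows that $\ip{a_k}{w_{k+1}}=h_k$ in every step
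and $\ip{d_k^*}{w_{k+1}}=s_k$ in a regular step. In both cases it follows that
$s_{k+1}=\ip{d_{k+1}^*}{w_{k+1}}$. Hence $G_k=\{x:\ip{v_k}{x-w_k}=0\}$, which
identifies the two projections onto $G_k$.

In a regular step, $w_{k+1}$ lies in $G_k\cap H_k$ and $w_{k+1}-x_k$ lies in
the span of the two normals. So $w_{k+1}$ is the projection of $x_k$. The
decomposition $v_{k+1}=(1-\theta_k)v_k+(w_{k+1}-p_k)$ is orthogonal, and
$w_{k+1}\in H_k$ gives $\|w_{k+1}-p_k\|\geq|r_k|$. This proves~\eqref{eqn:V}.
Finally,
\[
 \|p_k-\hat x\|^2=\|x_k-\hat x-\theta_kv_k\|^2+2\ip{x_k-\hat x}{v_k}
 +(1-2\theta_k)V_k,
\]
and convexity gives $D_k-D_{k-1}\leq\sigma\ip{x_k-\hat x}{v_k}$.
\end{proof}

In the variables $v_k$, the constant $\sigma$ enters only through
$x_k^*=\sigma\sum_{j\leq k}v_j$. If we keep $x_k=0$ for all $k$ in the recursion
for $v_k$, we speak of the \emph{frozen iteration}.

Some regularity condition is needed for divergence, since a run with only
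singular steps is a run of BK. The following lemma shows that the condition is
mild.

\begin{lem}\label{lem:regular}\mbox{}
\begin{enumerate}
\item[(i)] If $\omega<1$ and the conditional law of $h$ given $a$ has no atoms,
then almost every run is regular.
\item[(ii)] Consider single row sketching with pairwise non-parallel rows and
$\varphi=\lambda\|\cdot\|_1+\frac12\|\cdot\|^2$, $\lambda\geq0$. For all but
countably many $\sigma\in(0,1]$ and almost every $b$, the following holds for
every sequence of rows: all steps are regular from the first one that uses a
row other than $a_0$. For almost every $b$, the same is true for the frozen
iteration.
\end{enumerate}
\end{lem}

\begin{proof}
(i) After a singular step, $v_{k+1}$ is almost surely a nonzero multiple of
$a_k$. As $\rho>0$ and $n\geq2$, a regular step eventually occurs. In a regular
step, $v_{k+1}=(1-\theta_k)v_k+\tau u$. Here the first term is nonzero, the unit
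vector $u\perp v_k$ does not depend on $h_k$, and $\tau$ is a nonconstant affine
function of $h_k$. Hence the direction of $v_{k+1}$ has no atoms, and almost
surely it differs from that of the independent vector $a_{k+1}$.

(ii) Fix a finite sequence of rows, and let $j$ be the first index with
$a_j\neq a_0$. The steps before $j$ are singular. Also fix the sign patterns of
the iterates. Then $x_k=Q_kx_k^*-\lambda q_k$ with fixed diagonal matrices $Q_k$
and vectors $q_k$. Using the regular formulas from step $j$ on, we obtain $v_k$
and $V_k-\ip{a_k}{v_k}^2$, $k\geq j$, as rational functions of
$(b,\sigma,\lambda)$, provided that no denominator vanishes identically.

To check this, choose $y$ in the span of $a_0$ and $a_j$ that is not parallel
to any row and not orthogonal to $a_0$. At $(b,\sigma,\lambda)=(\A y,0,0)$ all
$x_k$ vanish. Lemma~\ref{lem:step} gives $v_k=\ip{a_0}{y}a_0$ for
$1\leq k\leq j$ and $v_k=y$ for $k>j$. So all denominators are nonzero at this
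point. This settles the frozen iteration, which is the case $\sigma=\lambda=0$.

The $v_k$ are homogeneous in $(b,\lambda)$. For a fixed $\lambda$, the
denominators are therefore nonzero at $(b,\sigma)=(t\A y,0)$ for large $t$.
Thus each of them vanishes identically in $b$ for at most finitely many
$\sigma$. There are only countably many choices of rows and sign patterns.
\end{proof}

\subsection{Divergence of under-relaxed steps}\label{subsec:divergence}

The idea is that the residual term in~\eqref{eqn:V} outweighs the loss
$2\omega V_k$, unless $D_k$ decreases quickly. Since $D_k\geq0$, it cannot do so
forever.

\begin{thm}\label{thm:main}
Let Assumption~\ref{as:model} hold with $\delta>0$, and let almost every run of
Algorithm~\ref{alg:REM} be regular. Suppose that
\[
 \omega<\frac{\rho}{2+2\rho},\qquad\text{that is,}\qquad
 \kappa:=(1+\rho)(1-2\omega)-1>0 .
\]
Then $\sup_k\|x_k\|=\infty$ almost surely, and there is $c>0$ such that
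\begin{align}\label{eqn:growth}
 \EE[\|x_{k+1}^*-x_k^*\|^2]\geq c\,(1+\kappa)^k\qquad\text{for all large }k .
\end{align}
If the subgradients of $\varphi$ grow at most linearly, as for
$\lambda\|\cdot\|_1+\frac12\|\cdot\|^2$, then a bound of the same form holds for
$\EE[\|x_k-\hat x\|^2+\|x_{k+1}-\hat x\|^2]$.
\end{thm}

\begin{proof}
Put $m_k=r_k^2-\EE_k[r_k^2]$. In a regular step, \eqref{eqn:V},
\eqref{eqn:residual} and~\eqref{eqn:pk} yield
\begin{align}\label{eqn:drift}
 V_{k+1}\geq(1+\rho)(1-2\theta_k)V_k+\frac{2\rho}\sigma(D_k-D_{k-1})+\delta^2+m_k .
\end{align}
Suppose that step $k_1-1$ is regular, so that all later steps are. We sum and
use $\theta_k\leq\omega$ and $D_K\geq0$ to get
\begin{align}\label{eqn:sum}
 V_{K+1}\geq\kappa\sum_{k=k_1}^KV_k+(K-k_1+1)\delta^2-\frac{2\rho}\sigma D_{k_1-1}
 +\sum_{k=k_1}^Km_k .
\end{align}

On the event that $(x_k)$ is bounded, so are $(x_k^*)$, $(v_k)$ and $(p_k)$.
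With $y_k=p_k-\hat x$ and $\varepsilon_k=h_k-\ip{a_k}{\hat x}$ we have
\[
 m_k=\big(\ip{a_k}{y_k}^2-\EE_k[\ip{a_k}{y_k}^2]\big)
 -2\varepsilon_k\ip{a_k}{y_k}+(\varepsilon_k^2-\delta^2).
\]
After truncation to $\|y_k\|\leq R$, the first two terms are martingale
differences of bounded variance. The last terms are independent, identically
distributed and centered. By the strong laws of large numbers, the last sum
in~\eqref{eqn:sum} is $o(K)$ almost surely on this event. Then~\eqref{eqn:sum}
gives $V_K\to\infty$, so the event has probability zero.

Next choose $k_1$ and an event $\mathcal E$ of positive probability, determined
by the first $k_1$ steps, on which step $k_1-1$ is regular and $x_{k_1-1}^*$,
$x_{k_1}^*$ are bounded. Let $\bar V_k=\EE[V_k\mid\mathcal E]$. If one of these
numbers is infinite, then so are all later ones by~\eqref{eqn:V}. Otherwise we
take expectations in~\eqref{eqn:sum} and find $K_0$ such that
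\begin{align}\label{eqn:gronwall}
 \bar V_{K+1}\geq Z_K:=\delta^2+\kappa\sum_{k=k_1}^K\bar V_k\qquad(K\geq K_0).
\end{align}
Hence $Z_{K+1}=Z_K+\kappa\bar V_{K+1}\geq(1+\kappa)Z_K$, and so
$\bar V_{K+1}\geq\delta^2(1+\kappa)^{K-K_0}$. This proves~\eqref{eqn:growth}.
The last claim follows from $\|x_k^*\|\leq C(1+\|x_k\|)$.
\end{proof}

\begin{rem}
For other objectives, the conclusion can hold with the exact constant $\sigma$.
Take $\varphi(x)=\frac12\|x\|^2+\frac\mu4\|x\|^4$, $\mu>0$, and $\sigma=1$. With
$z=x_k-x_{k-1}$ we have $\ip{v_k}{z}\geq\|z\|^2+\frac\mu4\|z\|^4$. Hence
$\theta_k<1$, which is all that Lemma~\ref{lem:regular}(i) uses, and
\[
 \theta_kV_k\leq(4/\mu)^{1/3}V_k^{2/3}\leq\frac\rho4V_k+\frac{10}{\mu\rho^2}.
\]
Insert this into~\eqref{eqn:drift}. For regular runs and
$\delta^2>30/(\mu\rho^2)$, the proof gives almost sure unboundedness
and~\eqref{eqn:growth} with $\kappa=\rho(1-\rho)/2$.
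\end{rem}

In Theorem~\ref{thm:main}, the exponential rate refers to the mean square. If
all rows are visited at bounded intervals, we obtain it for each run. The next
result covers cyclic order with $N=m$ and random reshuffling with $N=2m-1$.

\begin{thm}\label{thm:cyclic}
Take a system as in Example~\ref{ex:models}(i) with $b\notin\mathcal R(\A)$.
Consider a regular run in which any $N$ consecutive steps use all rows. If
$\omega<\rho/(4N^2+2)$, then
$\liminf_{k\to\infty}\|x_{k+1}^*-x_k^*\|^{1/k}>1$.
\end{thm}

\begin{proof}
Let all steps from $k_1$ on be regular, and let $k\geq k_1$. Write
$q_l=\|w_{l+1}-p_l\|$ and $U_k=\sum_{l=k}^{k+N-1}V_l$. Projections are
nonexpansive, so $\|p_l-w_l\|\leq\omega\|v_l\|$. Every row hyperplane contains
one of $w_{k+1},\dots,w_{k+N}$. Its distance from $p_k$ is therefore at most
$\sum_{l=k}^{k+N-1}(q_l+\omega\|v_l\|)$. By~\eqref{eqn:V} we have
$q_l^2+\omega^2V_l\leq V_{l+1}-(1-2\omega)V_l$. Thus~\eqref{eqn:residual} and
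the Cauchy--Schwarz inequality give
\[
 \rho\|p_k-\hat x\|^2+\delta^2\leq2N(U_{k+1}-U_k+2\omega U_k).
\]
We insert~\eqref{eqn:pk} and sum over $k_1\leq k\leq K$. With
$S_K=\sum_{k=k_1}^KV_k$ we have $U_{K+1}=S_{K+N}-S_K$ and
$\sum_{k=k_1}^KU_k\leq NS_{K+N}$. For large $K$ this results in
\[
 (2N+4\omega N^2)(S_{K+N}-S_K)\geq(\rho-2\omega\rho-4\omega N^2)S_K+\delta^2 .
\]
The coefficient of $S_K$ is positive. So $S_K$ and $S_{K+N}-S_K$ grow
exponentially. Finally, \eqref{eqn:V} implies
$NV_{K+N}\geq(1-\omega)^{2N}(S_{K+N}-S_K)$.
\end{proof}

On consistent systems, Lemma~\ref{lem:step} determines how far the rate bound
of~\cite{LW23} can be improved in this range of $\omega$.

\begin{prop}\label{prop:consistent}
Let Assumption~\ref{as:model} hold with $\delta=0$. For every $\varphi$,
\[
 \EE[\|x_k-\hat x\|^2]\geq\rho\,(1-\omega)^{2k}\|x_0-\hat x\|^2 .
\]
If $\varphi=\frac12\|\cdot\|^2$ and $\sigma=\omega<\rho/2$, then also
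$\EE[\|x_k-\hat x\|^2]\leq C(1-\omega)^{2k}\|\hat x\|^2$, where $C$ depends only
on $\omega$ and $\rho$.
\end{prop}

\begin{proof}
By induction, $\hat x\in G_k\cap H_k$. In a singular step we therefore have
$G_k=H_k$ or $G_k=\RR^n$, and so $w_{k+1}$ is always the projection of $x_k$
onto $G_k\cap H_k$. Hence
\[
 \|x_k-\hat x\|\geq\|v_{k+1}\|\geq(1-\omega)^k\|v_1\|,
\]
and $\EE[V_1]\geq\rho\|x_0-\hat x\|^2$ by~\eqref{eqn:residual}.

In the Euclidean case, $x_k=(1-\omega)x_{k-1}+\omega w_k$ projects to $w_k$ on
$G_k$. So $w_{k+1}$ is the projection of $w_k$ onto $G_k\cap H_k$, and
$\EE[\|w_k-\hat x\|^2]\leq(1-\rho)^k\|\hat x\|^2$. Since
$\sqrt{1-\rho}<1-\omega$, the upper bound follows by unrolling the recursion for
$x_k$ and applying the triangle inequality in $\mathcal L_2$.
\end{proof}

\subsection{Sparse Kaczmarz with the exact constant}\label{subsec:sparse}

For $\varphi=\lambda\|\cdot\|_1+\frac12\|\cdot\|^2$ we have $x_k=0$ as long as
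$\|x_k^*\|_\infty\leq\lambda$. During this phase $\theta_k=0$, whatever the
value of $\sigma$. We show that the instability has enough time to develop.

\begin{thm}\label{thm:sparse}
Consider single row sketching with $m>n$, where no two rows are parallel or
orthogonal. Let $\varphi=\lambda\|\cdot\|_1+\frac12\|\cdot\|^2$, $\sigma=1$ and
$\epsilon\in(0,1)$. There are $c,C>0$, depending only on $\A$, $\pi$ and
$\epsilon$, with the following property. For almost every $b$, with
$B=\|\hat x\|+\delta$, and for every $\lambda\geq CB^2/\delta$,
\[
 \PP\Big(\max_{k\leq K}\|x_k-\hat x\|>c\lambda\Big)\geq1-\epsilon,
 \qquad K=C\Big(\frac B\delta+\log\frac\lambda B\Big).
\]
\end{thm}

\begin{proof}
Let $b\notin\mathcal R(\A)$ be such that Lemma~\ref{lem:regular}(ii) applies to
the frozen iteration. Call step $k$ \emph{good} if it draws a row with the
largest residual at $p_k$. Given the past, this has probability at least
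$\pi_0=\min_i\pi_i$. In a good step,
$r_k^2\geq\rho\|p_k-\hat x\|^2+\delta^2$ by~\eqref{eqn:residual}.

\emph{Step 1: The frozen iteration.} Here $p_k=v_k$, including $p_0=0$, and
$V_{k+1}\geq V_k+r_k^2$. This inequality also holds in the initial singular
steps, because step $0$ gives $V_1=r_0^2$ and a repetition of the first row
changes nothing. So $\|v_k\|$ is nondecreasing. A good step that starts at
$\|v_k\|=t$ increases it by at least
\[
 \sqrt{t^2+\rho(t-\|\hat x\|)^2+\delta^2}-t
 \geq\rho\,\frac{(t-\|\hat x\|)^2+\delta^2}{3(t+B)} .
\]
Cover $[0,2B]$ by at most $3B/\delta$ consecutive intervals of length $\delta$.
If such an interval has distance at least $j\delta$ from $\|\hat x\|$, then at
most $1+9B/(\rho\delta(1+j^2))$ good steps with $t\leq2B$ start in it. Summing
over the intervals, we count $O(B/(\rho\delta))$ good steps with $t\leq2B$. A
good step with $t>2B$ multiplies $V_k$ by at least $1+\rho/4$.

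For $\Lambda\geq2B$, let $T$ be the first index with $\|v_T\|\geq\Lambda$. For
any function $g\geq0$, the expectation of $\sum_{k<T}g(\|v_k\|)$ is at most
$1/\pi_0$ times that of the same sum over the good steps. Hence there is
$C_0=C_0(\A,\pi)\geq1$ with
\[
 \EE[T]\leq C_0\Big(\frac B\delta+\log\frac\Lambda B\Big),\qquad
 \EE\Big[\sum_{k<T}\|v_k\|\Big]\leq C_0\Big(\frac{B^2}\delta+\Lambda\Big).
\]
Take $\Lambda=\epsilon\lambda/(8C_0)$. If $C$ is large enough, then
$\Lambda\geq2B$ and the second bound is at most $\epsilon\lambda/4$. By Markov's
inequality, with probability at least $1-\epsilon/2$ we have both
$T\leq4\EE[T]/\epsilon$ and $\sum_{k<T}\|v_k\|\leq\lambda$. On this event,
Algorithm~\ref{alg:REM} has $x_0=\dots=x_{T-1}=0$ and produces the same
$v_1,\dots,v_T$ as the frozen iteration. We condition on a history up to time
$T$ in this event.

\emph{Step 2: A small error cannot stop the growth.} Let $M\geq6$ be a constant
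depending only on $\A$ and $\pi$, to be fixed below, and let
$R=\epsilon\Lambda/(4M)$. For large $C$ we have $B\leq R\leq\lambda$. Let $T'$ be
the first $k\geq T$ with $\|x_k-\hat x\|>R$ or $\|v_k\|<MR$.

Consider $T\leq k<T'$. Then $x_k$ and $x_{k-1}$ lie within distance $R$ of
$\hat x$. Since $w_k\in H_{k-1}$,
\[
 |\ip{a_{k-1}}{v_k}|=|h_{k-1}-\ip{a_{k-1}}{x_{k-1}}|\leq(1+\pi_0^{-1/2})R .
\]
If $v_k$ were parallel to a row, the left-hand side would be at least
$MR\min_{i,j}|\ip{A_i}{A_j}|$. For large $M$ this is impossible, so step $k$ is
regular. Moreover,
\[
 (1-\theta_k)\|v_k\|\geq\|v_k\|-2R\geq(1-2/M)\|v_k\|,\qquad
 \|p_k-\hat x\|\geq\|v_k\|-3R\geq\|v_k\|/2 .
\]
By~\eqref{eqn:V}, it follows that $\EE_k[\|v_{k+1}\|^{-1}]\leq q\|v_k\|^{-1}$
with
\[
 q=\pi_0\big((1-2/M)^2+\rho/4\big)^{-1/2}+(1-\pi_0)(1-2/M)^{-1}.
\]
We fix $M$ so large that also $q<1$. Then $q^{-(k-T)}\|v_k\|^{-1}$, stopped at
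$T'$, is a nonnegative supermartingale that starts at most at $1/\Lambda$. Thus
\[
 \PP(T'<\infty,\ \|v_{T'}\|<MR)\leq MR/\Lambda=\epsilon/4 .
\]
For $T\leq k<T'$ we have
$\|v_k\|\leq\|x_k^*\|+\|x_{k-1}^*\|\leq6\lambda\sqrt n$, because
$\|x^*-x\|_\infty\leq\lambda$. Hence
$\PP(T'>T+j)\leq6\lambda\sqrt n\,q^j/\Lambda$, which is at most $\epsilon/4$ for
some $j=j(\A,\pi,\epsilon)$. Outside all these exceptional events,
$T'\leq K$ and $\|x_{T'}-\hat x\|>R$. As $R$ is a constant multiple of
$\lambda$, the proof is complete.
\end{proof}

For a fixed $b$ and large $\lambda$, Theorem~\ref{thm:sparse} gives
\[
 \sup_k\EE[\|x_k-\hat x\|^2]\geq c\,\frac{\lambda^2}{\log\lambda}.
\]
Thus the bound $O(\lambda)$ of Example~\ref{ex:BK}(ii) fails for BK-REM, with
any constant. We may also fix $\lambda$ and replace $b$ by $tb$ with
$t\downarrow0$. The data then tend to zero, while the largest error stays above
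$c\lambda$ with probability at least $1-\epsilon$.

\section{The threshold for Gaussian sketching}\label{sec:gauss}

We turn to Example~\ref{ex:models}(iii) with $\varphi=\frac12\|\cdot\|^2$ and
$\sigma=\omega$, where the transition can be located. Let
$\nu=\|b-\A\hat x\|>0$.

\begin{thm}\label{thm:gauss}
In this setting, the iterates of Algorithm~\ref{alg:REM} have the following
properties.
\begin{enumerate}
\item[(i)] If $n\geq4$ and $\omega<2/(2n-5)$, then
$\EE[\|x_k-\hat x\|^2+\|x_{k+1}-\hat x\|^2]\geq cq^k$ for some $c>0$, $q>1$ and
all large $k$.
\item[(ii)] For every $\epsilon\in(0,1]$ there are $n_0,c,C>0$, depending only
on $\epsilon$, such that for $n\geq n_0$ and $(1+\epsilon)/n\leq\omega\leq1$,
\[
 \EE[\|x_k-\hat x\|^2]\leq C\Big(1-\frac cn\Big)^k\|\hat x\|^2+C\nu^2 .
\]
\end{enumerate}
\end{thm}

In particular, the bound~\eqref{eqn:growth} does not extend to
$\omega=(1+\epsilon)\rho$ for any $\epsilon>0$.

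Both parts rest on a scalar description of a step. We move the origin to
$\hat x$. Before normalization, the sketched equation is
$\ip{\tilde a}{x}=\tilde\varepsilon$ with independent $\tilde a\sim N(0,I_n)$
and $\tilde\varepsilon\sim N(0,\nu^2)$. Almost surely, all steps $k\geq1$ are
regular, and $\theta_k=\omega$, $p_k=w_k$. For $k\geq1$ set
\[
 u=\frac{v_k}{\|v_k\|},\qquad \eta=\ip{w_k}{u},\qquad F=\|w_k\|^2,\qquad
 \ell=(1-\omega)\|v_k\|,\qquad L=\ell^2 .
\]
A prime will denote the value at index $k+1$.

Write $\tilde a=gu+Ru_\perp$. Here $g$ is standard normal, $R^2$ is chi-squared
with $n-1$ degrees of freedom, $u_\perp$ is a uniform unit vector orthogonal to
$u$, and the three are independent. With
\[
 \zeta=\frac{\tilde\varepsilon-g\eta}{R},\qquad\chi=\ip{w_k}{u_\perp},\qquad
 \tau=\zeta-\chi,
\]
Lemma~\ref{lem:step} gives $w_{k+1}=w_k+\tau u_\perp$ and
$v_{k+1}=\ell u+\tau u_\perp$. Consequently,
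\begin{align}\label{eqn:scalar}
 F'=F-\chi^2+\zeta^2,\qquad L'=(1-\omega)^2(L+\tau^2),\qquad
 \eta'=\frac{\ell\eta+\tau\zeta}{\sqrt{L+\tau^2}} .
\end{align}
Given the past, $\zeta$ and $\chi$ are independent and symmetric. With
$\bar n=n-3$,
\begin{align}\label{eqn:moments}
 z:=\EE_k[\zeta^2]=\frac{\eta^2+\nu^2}{\bar n},\qquad
 \EE_k[\chi^2]=\frac{F-\eta^2}{n-1}.
\end{align}
For $T:=\EE_k[\tau^2]$ this implies
\begin{align}\label{eqn:T}
 F-\frac{2F}{n-1}\leq\bar nT\leq F+\nu^2 .
\end{align}
In particular, all iterates have finite second moments if $n\geq4$.

\begin{proof}[Proof of Theorem~\ref{thm:gauss}(i)]
Let $\xi_k=\ip{w_k}{v_k}$ and $X_k=\|x_k\|^2$. Since
$\xi_{k+1}=\ell\eta+\tau\zeta$,
\begin{align}\label{eqn:xi}
 \EE_k[\xi_{k+1}]=(1-\omega)\xi_k+\frac{\eta^2+\nu^2}{\bar n}.
\end{align}
As $\EE[\xi_1]=\nu^2/(n-2)$, all $\EE[\xi_k]$ are positive. With
$\gamma=1-\omega/2$ we have $X_k-X_{k-1}=2\omega(\xi_k-\gamma V_k)$, and
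therefore
\[
 \eta^2=\frac{\xi_k^2}{V_k}\geq2\gamma\xi_k-\gamma^2V_k
 =\gamma\xi_k+\frac{\gamma}{2\omega}(X_k-X_{k-1}).
\]
The condition on $\omega$ says that $\kappa':=\gamma/\bar n-\omega>0$. Inserting
the last estimate into~\eqref{eqn:xi} and summing gives
\[
 \EE[\xi_{K+1}]\geq\kappa'\sum_{k=1}^K\EE[\xi_k]+\frac{K\nu^2}{\bar n}
 -\frac{\gamma X_0}{2\omega\bar n}.
\]
As in~\eqref{eqn:gronwall}, $\EE[\xi_k]$ grows at least like $(1+\kappa')^k$.
Finally, $v_k=(x_k-x_{k-1})/\omega$ shows that $\xi_k\leq C(X_k+X_{k-1})$.
\end{proof}

For part (ii) we construct a Lyapunov function. Write
$\mathcal AZ=\bar n(\EE_k[Z']-Z)$ for the scaled drift of a quantity $Z$, and
let
\[
 \Omega=\omega\bar n,\qquad\mu=\epsilon/4,\qquad
 \Phi=2\ell\eta-F=L-\|x_k\|^2,\qquad Y=\Phi+\mu L .
\]
From $F\leq2L+2\|x_k\|^2$ we get
\begin{align}\label{eqn:FL}
 F\leq4L-2\Phi .
\end{align}
From now on, $C$ depends only on $\epsilon$ and $n$ is large in terms of
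$\epsilon$. The first task is to control $\eta$, the offset of the hyperplane
$G_k$ from $\hat x$.

\begin{lem}\label{lem:eta}
We always have $\mathcal A\eta^2\leq\eta^2+\nu^2$. If $Y<0$, then
$\mathcal A\eta^2\leq-\frac\mu4\eta^2+C\nu^2$.
\end{lem}

\begin{proof}
By~\eqref{eqn:scalar} and Lagrange's identity,
\[
 \eta'^2=\eta^2+\zeta^2-\frac{U^2}{L+\tau^2},\qquad
 U=\ell\zeta-\tau\eta=(\ell-\eta)\zeta+\eta\chi .
\]
This proves the first claim. It also proves the second one if $F\leq\nu^2$,
since $\eta^2\leq F$. So let $Y<0$ and $F>\nu^2$.

The kurtosis of $\zeta$ is $3(n-3)/(n-5)\leq6$ and that of $\chi$ is at most
$3$. Hence $U$ and $\tau$ have kurtosis at most $6$, and
$\EE_k[U^2\tau^2]\leq6T\,\EE_k[U^2]$. By the Cauchy--Schwarz inequality,
\[
 \EE_k\Big[\frac{U^2}{L+\tau^2}\Big]
 \geq\frac{\EE_k[U^2]^2}{\EE_k[U^2(L+\tau^2)]}
 \geq\frac{\EE_k[U^2]}{L+6T}=\frac{Lz-2\ell\eta z+\eta^2T}{L+6T}.
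\]
Put $P=-\Phi>0$, so that $2\ell\eta=F-P$. We obtain
\[
 \mathcal A\eta^2\leq
 \frac{\eta^2(6T+F-\bar nT-P)+\nu^2(6T+2\ell\eta)}{L+6T}.
\]
Now $L\leq P/\mu$, and~\eqref{eqn:FL} gives $\nu^2<F\leq5P/\mu$.
By~\eqref{eqn:T}, for large $n$,
\[
 6T+F-\bar nT\leq P/4,\qquad L+6T\leq2P/\mu .
\]
Moreover,
$2\ell\eta\nu^2\leq P\eta^2/4+4L\nu^4/P\leq P\eta^2/4+20L\nu^2/\mu$. So the
numerator is at most $-P\eta^2/2+20\nu^2(L+6T)/\mu$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}(ii)]
For large $n$ we have $\Omega\geq1$, and~\eqref{eqn:scalar}--\eqref{eqn:T} give
\[
 \mathcal AF\leq-F+\frac{2F}{n-1}+2\eta^2+\nu^2,\qquad
 \mathcal AL\leq-\Omega L+F+\nu^2 .
\]
Let $\alpha=8/\mu$ and $W_0=F+L/2+\alpha\eta^2$. With Lemma~\ref{lem:eta} and
$\eta^2\leq F$ we find
\begin{align}\label{eqn:W0}
 \mathcal AW_0\leq-\frac F3-\frac{\Omega L}2
 +(2+\alpha)F\,\mathbf 1_{\{Y\geq0\}}+C\nu^2 .
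\end{align}
We now construct $W\geq W_0$ with
\begin{align}\label{eqn:W}
 W\leq CN,\qquad\mathcal AW\leq-\tfrac14(F+L)+C\nu^2,\qquad
 \text{where }N=F+L+\nu^2 .
\end{align}
If $Y\geq0$, then $F\leq5L$ by~\eqref{eqn:FL}. So $W=W_0$ works whenever
$\Omega\geq20(2+\alpha)$.

Let $\Omega<20(2+\alpha)$. From~\eqref{eqn:scalar} one computes
\[
 \Phi'=(1-\omega)(\Phi+\tau^2)-\omega F' .
\]
We use $L'\leq(1-\omega)L+\tau^2$ and $\EE_k[F']\geq(1-\frac1{n-1})F$ to get
\begin{align}\label{eqn:Y}
 \mathcal AY\leq-\Omega Y-\Big(\Omega\,\frac{n-2}{n-1}-1-\mu\Big)F+2\nu^2
 \leq-\Omega Y-2\mu F+2\nu^2 .
\end{align}
The last inequality holds for large $n$ because $\omega n\geq1+4\mu$. This is
the step that determines the threshold.

To use~\eqref{eqn:Y} only where $Y\geq0$, we smooth the positive part. With
$s=n^{-1/2}$, let
\[
 \psi(Y,N)=\tfrac12\big(Y+\sqrt{Y^2+s^2N^2}\big).
\]
Then $0\leq\psi\leq CN$, and the derivatives satisfy
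\[
 0\leq\psi_Y\leq1,\qquad -Y\psi_Y\leq\frac{sN}2,\qquad
 \psi_{YY}\leq\frac1{2sN},\qquad|\psi_N|\leq\frac s2 .
\]
Also, $\psi_Y\geq\frac12$ for $Y\geq0$. The increments $Y'-Y$ and $N'-N$ are
linear combinations, with bounded coefficients, of $\omega\Phi$, $\omega F$,
$\omega L$, $\tau^2$, $\zeta^2$ and $\chi^2$. Since $\omega\leq C/n$, the moment
bounds above show that their conditional second moments are at most $CN^2/n^2$.
Taylor's formula and~\eqref{eqn:Y} now yield
\begin{align*}
 \mathcal A\psi&\leq\psi_Y\,\mathcal AY+\frac{\bar n\,\EE_k[(Y'-Y)^2]}{4sN}
 +\frac{\bar ns}2\,\EE_k[|N'-N|]\\
 &\leq-\mu F\,\mathbf 1_{\{Y\geq0\}}+2\nu^2+\frac{CN}{\sqrt n}.
\end{align*}
Together with~\eqref{eqn:W0}, this shows that $W=W_0+\frac{2+\alpha}\mu\psi$
satisfies~\eqref{eqn:W} for large $n$.

In both cases, \eqref{eqn:W} implies
$\EE_k[W']\leq(1-c/\bar n)W+C\nu^2/\bar n$. The first step is a projection onto
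$H_0$, so $\EE[W]\leq C(\|x_0\|^2+\nu^2)$ at index $1$. We iterate, use
$\|x_k\|^2\leq2F+2L\leq4W$, and move the origin back.
\end{proof}

\end{document}
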